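# Beyond the Factor 2 in Isotuning, With Applications To Adaptive Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotuning (Orseau and Hutter, 2021) chooses learning rates online and matches the best trade-off in hindsight up to a factor 2. We lower this factor with three anytime, scale-free rules of bounded memory, and prove matching lower bounds. The first rule, a *cascade* of $k$ isotuning updates, needs only the original hypotheses and has factor $1/(1-(1+1/k)^{-k})$, which tends to $e/(e-1)$. It is randomized in general and deterministic for convex stability terms. The second rule, like isotuning, remembers only the current learning rate. On convex terms it attains the best factor possible for deterministic scale-free rules of this kind, the root $c_\star=1.8190\ldots$ of $\int_0^1 s^{1/c-1}e^{s-1}ds=1$. The third rule stores two numbers and attains the optimal factor $\sqrt2$ on all terms with a concave reciprocal. As applications, we improve the bound for adaptive online gradient descent by a factor $\sqrt2$, and show that the optimal competitive ratio for tuning FTRL, which Ito, Tsuchiya and Honda (2024) placed in $[\sqrt\xi,4\sqrt\xi]$, is exactly $\sqrt{2\xi}$.

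## 1 INTRODUCTION

A learner in online convex optimization plays points $\boldsymbol w_1,\boldsymbol w_2,\dots$ against convex losses. Its regret $\mathcal R_T$ is its excess loss over the best fixed point after $T$ rounds. Many algorithms come with a bound of the form

$$\mathcal R_T\ \le\ C_T(x):=x_T+\sum_{t\in[T]}g_t(x_t),\tag{1}$$

where $x_1\le x_2\le\dots$ are rescaled inverse learning rates and the stability terms $g_t$ are non-increasing, for instance $g_t(y)=z_t/y$. In hindsight one would use a constant and pay $M_T^*=\inf_y\{y+\sum_t g_t(y)\}$. Generalizing Bartlett et al. (2007) and de Rooij et al. (2014), Orseau and Hutter (2021) keep the two parts of (1) equal. Their central theorem states that this costs at most $2M_T^*$.

We ask how far the factor 2 can be lowered by rules that are (i) anytime, (ii) scale-free, and (iii) of memory independent of $T$. For $g_t(y)=z_t/y$ the factor $\sqrt2$ is known (McMahan and Streeter, 2010), and Orseau and Hutter remark that they know of nothing better. Ito et al. (2024) later studied this case with penalty coefficients that may rise by at most a factor $\xi$, and left a gap of 4 between their upper and lower bounds.

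We obtain the following optimal values.

| Functions $g_t$ | Rules allowed | Earlier tuning bound | Optimal factor |
|---|---|---|---|
| all | mixtures of $k$ deterministic rules | $2$ | $1/(1-(1+1/k)^{-k})$ |
| convex | any | $2$ | $e/(e-1)$ |
| convex | deterministic, memoryless, scale-free | $2$ | $c_\star=1.8190\ldots$ |
| $g_t^{-1/p}$ concave, $0<p\le1$ | any | $2$ | $(p+1)^{1/(p+1)}$ |
| $z_t/y$, varying penalties | any | between $\sqrt\xi$ and $4\sqrt\xi$ | $\sqrt{2\xi}$ |

The constants in the first two rows are familiar from ski rental and online matching (see Section 5). Our contribution there is a recursion on $k$ scalars that handles arbitrary functions and has isotuning as its case $k=1$. To our knowledge, the last three rows were not known.

Section 3 develops the three rules and adapts them to the off-by-one setting. Section 4 applies them, and Section 5 discusses earlier work.

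## 2 NOTATION AND BACKGROUND

Write $[T]=\{1,\dots,T\}$ and $(x)_+=\max\{x,0\}$. A function $g:[0,\infty)\to[0,\infty]$ is *admissible* if it is continuous, non-increasing and not identically infinite. These are the hypotheses of Orseau and Hutter, and every $g_t$ below satisfies them. For $\lambda\in(0,1]$, let

$$G_T=\sum_{t\in[T]}g_t,\qquad M_T^*(\lambda)=\inf_{y>0}\{\lambda y+G_T(y)\},\qquad M_T^*=M_T^*(1).$$

By continuity, $y=0$ may be included in the infimum. Values $\lambda<1$ are needed only in Section 4.1.

A *rule* starts from $x_0=0$ and chooses $x_t\ge x_{t-1}$ after seeing $g_t$. It is *scale-free* if replacing every $g_t$ by $\sigma g_t(\cdot/\sigma)$, with $\sigma>0$, multiplies every $x_t$ by $\sigma$. It is *memoryless* if $x_t=\Phi(x_{t-1},g_t)$ for a fixed deterministic map $\Phi$.

**Definition 1 (Factor).** A rule has *$\lambda$-factor* $c$ on a class of functions if $\mathbb E\,C_T(x)\le cM_T^*(\lambda)$ for every $T$ and every sequence from the class. *Factor* means $1$-factor. The optimal factor is the infimum over the rules allowed.

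Randomized rules face a sequence fixed in advance. Deterministic guarantees hold for every realized sequence, so there $g_t$ may depend on past choices.

**Theorem 2 (Isotuning; Orseau and Hutter, 2021).** If $X_0=0$ and $X_t=X_{t-1}+g_t(X_t)$, then $C_T(X)=2X_T\le2M_T^*$ for all $T$.

Isotuning is memoryless and scale-free. It loses the full factor 2 already on constant functions.

## 3 GENERAL THEORY

We present the cascade, then the best memoryless rule, and then a rule that exploits curvature.

### 3.1 Cascaded Isotuning

Each level of the cascade applies isotuning to whatever it pays in excess of the previous level.

**Definition 3 (Cascade).** Let $k\ge1$ and $\theta=\lambda/k$. Set $X_0^i=0$ for $i\in[k]$. In round $t$, solve for $i=1,\dots,k$ in turn

$$\theta\,(X_t^i-X_{t-1}^i)=g_t(X_t^i)-g_t(X_t^{i-1}),\tag{2}$$

where the last term is omitted for $i=1$. Define also

$$\pi_i=\frac{\theta(1+\theta)^{i-1}}{(1+\theta)^k-1},\qquad c_k(\lambda)=\frac1{1-(1+\theta)^{-k}},\qquad c_k=c_k(1).$$

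The weights $\pi_i$ sum to 1, and (2) is scale-free.

**Lemma 4 (Ordering).** Each equation (2) has a unique solution, and $g_t(X_t^i)<\infty$. Moreover $X_t^i\ge X_{t-1}^i$ and $X_t^1\ge\dots\ge X_t^k$.

*Proof.* Use induction on $t$, then on $i$. Let $f(x)$ be the right side of (2) minus the left side, with $x$ in place of $X_t^i$. It is continuous, strictly decreasing where finite, and $f(X_{t-1}^i)\ge0$. For $i\ge2$ the last claim uses $X_{t-1}^i\le X_{t-1}^{i-1}\le X_t^{i-1}$.

If $i=1$, then $f(x)\to-\infty$ as $x\to\infty$. If $i\ge2$, then $f(X_t^{i-1})=-\theta(X_t^{i-1}-X_{t-1}^i)\le0$. So $f$ has a unique root, the root lies in the stated range, and $g_t$ is finite there. ∎

Summing (2) over the first $j$ levels gives

$$\theta\sum_{i\le j}(X_t^i-X_{t-1}^i)=g_t(X_t^j).\tag{3}$$

As a result, the $k$ levels certify a lower bound on the whole function $G_T$.

**Lemma 5 (Certificate).** For all $y\ge0$, $\ \theta\sum_{i\in[k]}(X_T^i-y)_+\le G_T(y)$.

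*Proof.* Both sides vanish for $T=0$. In round $t$, the levels with $X_t^i>y$ form a prefix $[j]$, by Lemma 4. If there are none, the left side stays at zero. Otherwise, by (3), it grows by at most $g_t(X_t^j)\le g_t(y)$. ∎

**Theorem 6 (Cascaded isotuning).** For all admissible sequences and all $T$,

$$\sum_{i\in[k]}\pi_i\,C_T(X^i)\ =\ c_k(\lambda)\,\theta\sum_{i\in[k]}X_T^i\ \le\ c_k(\lambda)\,M_T^*(\lambda).$$

Hence the rule that draws $I\sim\pi$ once and plays $X_t^I$ has $\lambda$-factor $c_k(\lambda)$. On convex functions, so does the deterministic rule $\bar X_t=\sum_i\pi_iX_t^i$.

*Proof.* Let $S_j=\theta\sum_{i\le j}X_T^i$, with $S_0=0$. Summing (3) over $t$ gives $\sum_tg_t(X_t^j)=S_j$. Thus $C_T(X^j)=(S_j-S_{j-1})/\theta+S_j$, and

$$\pi_jC_T(X^j)=\frac{(1+\theta)^jS_j-(1+\theta)^{j-1}S_{j-1}}{(1+\theta)^k-1}.$$

The sum over $j$ telescopes to $c_k(\lambda)S_k$. By Lemma 5, for every $y$,

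$$S_k\le\lambda y+\theta\sum_i(X_T^i-y)_+\le\lambda y+G_T(y).$$

The claim about $\bar X$ follows from Jensen's inequality. ∎

**Example 7.** Take $\lambda=1$. For $k=1$ we recover Theorem 2. For $k=2$ the updates are

$$X_t^1=X_{t-1}^1+2g_t(X_t^1),\qquad X_t^2=X_{t-1}^2+2g_t(X_t^2)-2g_t(X_t^1),$$

with weights $(2/5,3/5)$ and factor $9/5$. Ten levels give a factor below $1.628$, and $c_k=e/(e-1)+O(1/k)$.

The cascade is optimal for every $k$. The proof is in Appendix A.

**Theorem 8 (Lower bounds).**

(i) On admissible functions, no mixture of at most $k$ deterministic rules has $\lambda$-factor below $c_k(\lambda)$.

(ii) On convex functions, no randomized rule has $\lambda$-factor below $1/(1-e^{-\lambda})$.

Neither statement restricts memory. By (i) with $k=1$, any improvement on Theorem 2 needs either randomization or an assumption on $g_t$. Convexity is a mild assumption, since the exact stability term of FTRL is always convex (Section 4.3).

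### 3.2 Memoryless Tuning

On convex functions, the factor 2 can be beaten with no more memory than isotuning uses. Let $c_\star$ be the solution of

$$\int_0^1s^{1/c-1}e^{s-1}\,ds=1.\tag{4}$$

The left side is continuous and increasing in $c$. It is below 1 at $c=1$ and above 1 at $c=2$, and numerically $c_\star=1.8190\ldots$

Isotuning moves at speed $g(z)$. We let the speed depend also on the normalized slope

$$l_g(z)=\frac{z|g'(z)|}{g(z)+z|g'(z)|}\in[0,1),$$

where $g'$ is the right derivative. Let $a:[0,1)\to(0,\infty)$ be the fixed function given by (10) in Appendix B. Put $\mu_g(z)=a(l_g(z))/g(z)$, with $\mu_g=0$ where $g=\infty$ and $\mu_g=\infty$ where $g=0$. The rule follows $\dot z=1/\mu_{g_t}(z)$ for one unit of time:

$$x_t=\sup\Big\{x\ge x_{t-1}:\ \int_{x_{t-1}}^x\mu_{g_t}(z)\,dz\le1\Big\}.\tag{5}$$

**Theorem 9 (Optimal memoryless tuning).** Rule (5) is memoryless and scale-free, and has factor $c_\star$ on convex functions. No memoryless scale-free rule has a smaller factor on this class.

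The proof is in Appendix B. Since $c_2=1.8<c_\star$, storing a second number strictly helps.

### 3.3 A Refined Bound for Curved Terms

The functions behind Theorem 8 fall to zero at a finite point. Most stability terms decay slowly instead, and this allows factors below $e/(e-1)$.

For $p\in(0,1]$, let $\mathcal G_p$ consist of the zero function and all admissible $g$ for which $g^{-1/p}$ is finite, positive and concave on $(0,\infty)$. It contains $z(y+\alpha)^{-r}$ for all $z,\alpha\ge0$ and $r\in[0,p]$. It is closed under nonnegative multiples. It is also closed under sums, because $(u,v)\mapsto(u^{-p}+v^{-p})^{-1/p}$ is concave and non-decreasing.

The next rule compresses the past into one tangent curve, described by two numbers.

**Definition 10 (Tangent tuning).** Let $\nu=1/(p+1)$ and $\hat G_0=0$. In round $t$, set $H_t=\hat G_{t-1}+g_t$ and

$$x_t\in\operatorname*{argmin}_{y\ge0}\{\nu y+H_t(y)\},\qquad v_t=H_t(x_t),\qquad \hat G_t(y)=v_t\Big(1+\frac{\nu(y-x_t)}{pv_t}\Big)^{-p}.$$

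As long as $H_t\equiv0$, set $\hat G_t=0$.

**Theorem 11 (Tangent tuning).** On $\mathcal G_p$, tangent tuning has $\lambda$-factor

$$\gamma_p(\lambda)=\big((p+1)\lambda^{-p}\big)^{1/(p+1)},$$

and no randomized rule has a smaller one. In particular, the optimal factor on $\mathcal G_1$ is $\sqrt2$.

*Proof.* The lower bound is Lemma 17. For the upper bound, discard the initial rounds with $H_t\equiv0$.

We first show by induction that $\hat G_t\in\mathcal G_p$ and $\hat G_t\le H_t$. The function $f=H_t^{-1/p}$ is concave. By minimality of $x_t$, we have $f(y)\le(v_t-\nu(y-x_t))^{-1/p}$ for $y\ge0$ near $x_t$, with equality at $x_t$. Comparing one-sided derivatives and using concavity gives

$$f(y)\le v_t^{-1/p}\Big(1+\frac{\nu(y-x_t)}{pv_t}\Big)\qquad\text{for all }y\ge0.$$

This proves both claims, so $\hat G_T\le G_T$. Taking $y=0$ also shows $\nu x_t\le pv_t$.

The function $\nu y+\hat G_t(y)$ is strictly convex, with minimum $V_t=\nu x_t+v_t$ at $x_t$. Adding the non-increasing $g_{t+1}$ cannot move the minimizer to the left, so $x_{t+1}\ge x_t$. Moreover,

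$$V_t=\nu x_t+\hat G_{t-1}(x_t)+g_t(x_t)\ge V_{t-1}+g_t(x_t).$$

Write $v=v_T$ and $\alpha=pv/\nu-x_T\ge0$. Summing over $t$ and using $p\nu=1-\nu$,

$$C_T(x)\le x_T+V_T=v/\nu^2-(1+\nu)\alpha.\tag{6}$$

For any $y>0$, put $Y=\nu(y+\alpha)/(pv)$. Minimizing over $Y>0$ gives

$$\lambda y+G_T(y)\ \ge\ v\Big(\frac{\lambda p}\nu Y+Y^{-p}\Big)-\lambda\alpha\ \ge\ \frac v\nu\Big(\frac\lambda\nu\Big)^{1-\nu}-\lambda\alpha.$$

Since $\gamma_p(\lambda)=\nu^{-\nu}\lambda^{\nu-1}$, it follows that $\gamma_p(\lambda)M_T^*(\lambda)\ge v/\nu^2-(\lambda/\nu)^\nu\alpha$. This is at least the right side of (6), because

$$(\lambda/\nu)^\nu\le(1+p)^\nu\le1+p\nu\le1+\nu.\qquad∎$$

### 3.4 The Off-by-One Setting

Often the learning rate must be fixed before $g_t$ is seen. If the cost of round $t$ is also capped by some $b_t$, every leading constant above is preserved.

**Lemma 12 (Off-by-one).** Let $0=x_0\le x_1\le\dots$ and $b_t\ge0$. Put $b_t^*=\max_{s\le t}b_s$, with $b_0^*=0$, and $\hat x_t=\big(\sqrt{x_{t-1}}+\sqrt{b_{t-1}^*}\big)^2$. Then

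$$\hat x_T+\sum_{t\in[T]}\min\{b_t,g_t(\hat x_t)\}\ \le\ C_T(x)+3\sqrt{b_T^*\,C_T(x)}+2b_T^*.$$

*Proof.* If $\hat x_t\ge x_t$, the $t$-th term is at most $g_t(x_t)$. Otherwise $\sqrt{x_t}-\sqrt{x_{t-1}}>\sqrt{b_{t-1}^*}$, and so

$$b_t\le\sqrt{b_T^*}\,(\sqrt{x_t}-\sqrt{x_{t-1}})+(b_t^*-b_{t-1}^*).$$

Such rounds cost at most $\sqrt{b_T^*x_T}+b_T^*$ in total. Add $\hat x_T\le x_T+2\sqrt{b_T^*x_T}+b_T^*$ and use $x_T\le C_T(x)$. ∎

## 4 APPLICATIONS

We treat time-varying penalties first, then two regret bounds.

### 4.1 Stability-Penalty Matching

Suppose a coefficient $h_t>0$ is revealed with $g_t$, and that $h_t\le\xi h_s$ for all $s<t$, where $\xi\ge1$. The cost is now

$$F_T(x)=\sum_{t\in[T]}\big[h_t(x_t-x_{t-1})+g_t(x_t)\big].$$

A rule has *ratio* $c$ if $\mathbb E\,F_T(x)\le cF_T(y)$ for all inputs and all sequences $0=y_0\le y_1\le\dots\le y_T$. For $g_t(y)=z_t/y$, Ito et al. (2024, Theorems 1 and 2) prove that the optimal ratio lies in $[\sqrt\xi,4\sqrt\xi]$. Their rule, stability-penalty matching, is the case $p=1$ of the following one.

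**Theorem 13.** Let $p>0$ and $g_t(y)=z_ty^{-p}$ with $z_t\ge0$. The rule $h_t(x_t-x_{t-1})=p\,g_t(x_t)$, which does not use $\xi$, has ratio

$$c=\big((p+1)\xi^p\big)^{1/(p+1)}.$$

No rule does better, even if it is randomized and knows $\xi$. For $p=1$ the optimal ratio is therefore $\sqrt{2\xi}$.

*Proof.* As in Ito et al., let $\tilde h_t=\min_{s\le t}h_s$, so that $\tilde h_t\le h_t\le\xi\tilde h_t$. Since $\tilde h_t$ is non-increasing, summation by parts shows that

$$\sum_{t\le\tau}d_t\le0\ \text{ for all }\tau\le T\quad\Longrightarrow\quad\sum_{t\le T}\tilde h_td_t\le0.\tag{7}$$

Fix $y$ with $F_T(y)<\infty$. If $z_t=0$, then $x_t=x_{t-1}$ and we set $e_t=0$. Otherwise $y_t>0$, and we set

$$e_t=\frac1p\int_{x_{t-1}}^{x_t}\big(p+1-c(r/y_t)^p\big)_+\,dr.$$

For $z_t>0$ we have $g_t(y_t)=g_t(x_t)(x_t/y_t)^p$, so the update gives

$$h_t(x_t-x_{t-1})+g_t(x_t)-cg_t(y_t)=\frac{h_t(x_t-x_{t-1})}p\big(p+1-c(x_t/y_t)^p\big)\le\xi\tilde h_te_t.$$

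For $z_t=0$ the left side is zero. Since $y_t\le y_\tau$ for $t\le\tau$,

$$\sum_{t\le\tau}e_t\le\frac{y_\tau}p\int_0^\infty(p+1-cr^p)_+\,dr=\Big(\frac{p+1}c\Big)^{1/p}y_\tau=\frac c\xi\,y_\tau.$$

By (7), $\sum_t\xi\tilde h_te_t\le c\sum_t\tilde h_t(y_t-y_{t-1})$. As $\tilde h_t\le h_t$, we obtain $F_T(x)\le cF_T(y)$.

For the lower bound, take $z_t=1$ throughout, $h_1=1/\xi$, and $h_t=1$ for $t\ge2$. Then $F_T(x)\ge C_T(x)-x_1$, while constant sequences give $\inf_yF_T(y)\le M_T^*(1/\xi)$. Any rule with a finite ratio has $\mathbb E x_1<\infty$. Let $T\to\infty$ and apply Lemma 17 with $\lambda=1/\xi$. ∎

When $\xi$ is known, general functions can be handled too.

**Theorem 14.** On any class closed under nonnegative multiples, the optimal ratio for a known $\xi$ equals the optimal $(1/\xi)$-factor. This holds separately for deterministic rules, mixtures of $k$ of them, and randomized rules.

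*Proof.* Run a rule with $(1/\xi)$-factor $c$ on $\tilde g_t=g_t/(\xi\tilde h_t)$. For a comparator $y$ of finite cost, let

$$d_t=\mathbb E\big[x_t-x_{t-1}+\tilde g_t(x_t)\big]-c\big[(y_t-y_{t-1})/\xi+\tilde g_t(y_t)\big].$$

The partial sums are nonpositive, because $\tilde g_t(y_\tau)\le\tilde g_t(y_t)$ for $t\le\tau$. By (7), $\sum_t\xi\tilde h_td_t\le0$, which implies $\mathbb E F_T(x)\le cF_T(y)$.

Conversely, give a rule with ratio $c$ the input $(g_1,h_1)=(0,1/\xi)$, which forces $x_1=0$. With $h_t=1$ afterwards, it has $(1/\xi)$-factor $c$ on the remaining rounds. ∎

On admissible functions the optimal ratio is thus $1+\xi$ for deterministic rules and $1/(1-e^{-1/\xi})$ for randomized ones. On $\mathcal G_1$ it is $\sqrt{2\xi}$. The latter class includes the terms $2\sqrt{z_t/y}+u_t/y$ of Tsuchiya and Ito (2024).

### 4.2 Adaptive Online Gradient Descent

Let the loss $\ell_t$ be $\alpha_t$-strongly convex on a closed convex set of Euclidean diameter $D$. Write $\nabla_t=\nabla\ell_t(\boldsymbol w_t)$ and $\alpha_{1:t}=\sum_{s\le t}\alpha_s$. Suppose $x_t=1/\eta_t-\alpha_{1:t}$ is non-decreasing from $x_0=0$. Orseau and Hutter (2021, Appendix A.2) show that projected gradient descent with steps $\eta_t$ then satisfies

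$$2\mathcal R_T\le D^2x_T+\sum_{t\in[T]}\eta_t\|\nabla_t\|_2^2.$$

The right side is $D^2C_T(x)$ for $g_t(y)=\|\nabla_t\|_2^2/(D^2(y+\alpha_{1:t}))$, which lies in $\mathcal G_1$. Theorem 11 now gives the following bound.

**Corollary 15.** With tangent tuning for $p=1$,

$$\mathcal R_T\le\frac1{\sqrt2}\inf_{y>0}\Big\{yD^2+\sum_{t\in[T]}\frac{\|\nabla_t\|_2^2}{y+\alpha_{1:t}}\Big\}.$$

Isotuning gives the same expression with constant 1.

### 4.3 FTRL

Let $\mathcal X$ be compact and convex. Let $R:\mathcal X\to[0,q]$ be continuous, convex, and differentiable at the iterates, with Bregman divergence $B_R$. For linear losses with partial sums $\ell_{1:t}$, define

$$\boldsymbol w_t\in\operatorname*{argmin}_{\boldsymbol w\in\mathcal X}\Big\{\langle\boldsymbol w,\ell_{1:t-1}\rangle+\frac{\hat x_t}qR(\boldsymbol w)\Big\},$$

$$g_t(y)=\max_{\boldsymbol w\in\mathcal X}\Big\{\langle\boldsymbol w_t-\boldsymbol w,\ell_t\rangle-\frac yqB_R(\boldsymbol w,\boldsymbol w_t)\Big\},$$

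breaking ties toward small $R$. Each $g_t$ is nonnegative and is a maximum of non-increasing affine functions with bounded slopes. It is therefore admissible and convex. For the entropic regularizer it is the mixability gap of AdaHedge. Take $\hat x_t$ from Lemma 12, with $x=\bar X$, $\lambda=1$ and $b_t=g_t(0)$.

**Corollary 16.** This deterministic algorithm satisfies

$$\mathcal R_T\le c_kM_T^*+3\sqrt{c_kb_T^*M_T^*}+2b_T^*.$$

*Proof.* Let $\Psi_t=\min_{\boldsymbol w}\{\langle\boldsymbol w,\ell_{1:t}\rangle+\hat x_tR(\boldsymbol w)/q\}$, with $\Psi_0=0$. Optimality of $\boldsymbol w_t$ and monotonicity of $\hat x_t$ give, for all $\boldsymbol w$,

$$\langle\boldsymbol w,\ell_{1:t-1}\rangle+\hat x_tR(\boldsymbol w)/q\ \ge\ \Psi_{t-1}+\hat x_tB_R(\boldsymbol w,\boldsymbol w_t)/q.$$

Adding $\langle\boldsymbol w,\ell_t\rangle$ and minimizing yields $\Psi_t\ge\Psi_{t-1}+\langle\boldsymbol w_t,\ell_t\rangle-g_t(\hat x_t)$. Also $\Psi_T\le\langle\boldsymbol w^*,\ell_{1:T}\rangle+\hat x_T$ for every $\boldsymbol w^*\in\mathcal X$. Hence $\mathcal R_T\le\hat x_T+\sum_tg_t(\hat x_t)$. Since $g_t\le b_t$, Lemma 12 and Theorem 6 conclude the proof. ∎

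The corresponding isotuning bound is $2M_T^*+2b_T^*$. For $k\ge2$, ours is smaller once $M_T^*/b_T^*$ is large.

## 5 RELATED WORK

**Learning-rate tuning.** The closest results are Theorem 2 and those of Ito et al. (2024). Theorem 6 contains the former, and Theorem 13 closes the gap in the latter. Theorem 11 extends the factor $\sqrt2$ of McMahan and Streeter (2010) from $z_t/y$ to all of $\mathcal G_1$. Lemma 17 shows that the better rate mentioned by Orseau and Hutter (2021, Appendix A.1) does not exist. As in these works, optimality refers to the regret *bound* on the realized functions. Our lower bounds make no claim about minimax regret.

**Ski rental and matching.** One can read $x_T$ as a purchase and $g_t(x_t)$ as rent. The ratios 2 and $e/(e-1)$ for ski rental are due to Karlin et al. (1988, 1994), and Theorem 8 adapts that classical instance. Lotker et al. (2008) obtain $e/(e-1)$ for a fixed menu of purchase levels.

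Changing rents can be discretized into an online bipartite vertex cover problem, by viewing a step function supported on $[0,b]$ as a vertex adjacent to that interval. Water-filling is $e/(e-1)$-competitive there (Buchbinder et al., 2007; Wang and Wong, 2013), using one variable per grid cell. On such steps the cascade behaves like the BALANCE algorithm of Kalyanasundaram and Pruhs (2000) with capacity $k$, whose matching ratio is $1/c_k$. We therefore claim neither these constants nor the geometric weights as new.

**Memoryless algorithms.** Bansal et al. (2015) study convex costs on the line with movement in both directions. They obtain ratio 2 in general and the optimal ratio 3 without memory. Theorem 9 answers the analogous question for the tuning problem, where movement goes one way.

**Proof techniques.** The inequality for $V_t$ in Theorem 11 is a be-the-leader argument (Kalai and Vempala, 2005). Replacing the past by one lower model is in the spirit of aggregation in bundle methods (Kiwiel, 1983). Lemma 12 pays for increments of a running maximum, as in Cutkosky (2019).

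## 6 CONCLUSION

The factor 2 of isotuning is optimal for deterministic rules on arbitrary admissible functions. A single random draw, convexity, or curvature each lowers it, and we have determined by how much, using bounded memory and no restarts. We leave open the optimal factor for classes between $\mathcal G_1$ and the convex functions, such as the log-convex functions.

## A LOWER BOUNDS: DETAILED PROOFS

*Proof of Theorem 8.* Let the rule have $\lambda$-factor $c$. Since $C_T\ge M_T^*(\lambda)$ always, $c\ge1$. Fix $\varepsilon>0$.

For (i), use $g_t(y)=\min\{\varepsilon,(1+\varepsilon-y)_+\}$ in every round, and let $S=\varepsilon\,\#\{t\ge1:x_t<1\}$. The rule pays at least $\min\{S,\varepsilon T\}$ in stability terms, and $x_T\ge1$ if $S<\varepsilon T$. Comparing with $y=0$ and $y=1+\varepsilon$ gives

$$\mathbb E\min\{S,\varepsilon T\}+\mathbb P(S<\varepsilon T)\le c\min\{\varepsilon T,\lambda+\varepsilon\}.\tag{8}$$

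For (ii), use $g_t(y)=\varepsilon(1-y)_+$. Draw an independent uniform $U\in(0,1)$ and let $S=\varepsilon\,\#\{t\ge1:x_t<U\}$. The left side of (8) then equals $\mathbb E[\sum_{t\le T}g_t(x_t)+\min\{x_T,1\}]$, so (8) holds again.

The variable $S'=\min\{S,\lambda\}$ takes finitely many values $s_1<\dots<s_m$, with $m\le k$ in case (i). Each satisfies

$$\mathbb E\min\{S',s_j\}+\mathbb P(S'\le s_j)\le c(s_j+\varepsilon).$$

For $s_j<\lambda$, this follows from (8) with $\varepsilon T=s_j+\varepsilon$. For $s_j=\lambda$, let $T\to\infty$ in (8), which also shows that $S$ is almost surely finite.

Put $Q(s)=c-1+\mathbb P(S'\le s)$. Since $\mathbb E\min\{S',s\}=cs-\int_0^sQ$, the last display becomes

$$Q(s_j)\le K_j:=c-1+c\varepsilon+\int_0^{s_j}Q.$$

Set $s_0=0$ and define $K_0$ by the same formula. On $[s_{j-1},s_j)$ we have $Q\le K_{j-1}$, so $K_j\le(1+s_j-s_{j-1})K_{j-1}$. By the inequality of arithmetic and geometric means,

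$$c=Q(s_m)\le(c-1+c\varepsilon)(1+\lambda/m)^m.$$

The last factor is at most $(1+\lambda/k)^k$ in case (i) and $e^\lambda$ in case (ii). Let $\varepsilon\to0$ and solve for $c$. ∎

**Lemma 17.** Let $p>0$ and $g_t(y)=y^{-p}$ for all $t$. Every rule satisfies

$$\limsup_{T\to\infty}\frac{\mathbb E\,C_T(x)}{M_T^*(\lambda)}\ge\big((p+1)\lambda^{-p}\big)^{1/(p+1)}.$$

*Proof.* By Jensen's inequality we may replace $x_t$ by $\mathbb Ex_t$. Let $\nu=1/(p+1)$ and $m_p=\min_{y>0}(y+y^{-p})$. By scaling, $\min_y(\lambda y+Ay^{-p})=\lambda^{1-\nu}A^\nu m_p$.

Let $K=\limsup_t x_t/t^\nu$. If $K=\infty$ there is nothing to prove. Otherwise, for every $K'>K$ we eventually have $x_t^{-p}\ge K'^{-p}t^{\nu-1}$. Hence $\liminf_TT^{-\nu}\sum_{t\le T}x_t^{-p}\ge(p+1)K^{-p}$, read as $\infty$ if $K=0$. It follows that

$$\limsup_T\,T^{-\nu}C_T(x)\ge K+(p+1)K^{-p}\ge(p+1)^\nu m_p.$$

Divide by $T^{-\nu}M_T^*(\lambda)=\lambda^{1-\nu}m_p$. ∎

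## B MEMORYLESS TUNING: DETAILED PROOF

Write $c=c_\star$. For $l\in[0,1)$ and $u>0$, define

$$\kappa(l,u)=\frac{(1-l/u)_+}{1-l}.$$

A nonnegative convex function lies above the positive part of its tangent. So for $y,z>0$ with $0<g(z)<\infty$,

$$g(y)\ge g(z)\,\kappa(l_g(z),z/y).\tag{9}$$

Both bounds in Theorem 9 rest on pairing each position $u$ beyond the comparator with a position $L(u)$ before it.

**Lemma 18 (Pairing).** There is a decreasing $C^1$ bijection $L:[1,c]\to[0,1]$ such that $L'(u)=1-c\,\kappa(L(u),u)$ on $(1,c]$.

*Proof.* For $\rho\in[0,c]$, let

$$J(\rho)=\frac1c\int_0^1s^{1/c-1}e^{-\rho(1-s)/c}\,ds,\qquad u=1/J,\qquad l=u-\rho.$$

We have $J(0)=1$ and $0<-J'<J/c$, and (4) gives $J(c)=1/c$. Thus $u$ increases from 1 to $c$ with $0<u'<u/c\le1$, and $l$ decreases from 1 to 0. This defines $L$ through $L(u(\rho))=l(\rho)$.

Integrating $\frac d{ds}\big(s^{1/c}e^{-\rho(1-s)/c}\big)$ over $[0,1]$ gives $1=(1+\rho)J+c\rho J'$, that is, $c\rho u'=u(1-l)$. For $\rho>0$, therefore,

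$$L'(u)=1-\frac1{u'}=1-\frac{c(u-l)}{u(1-l)}=1-c\,\kappa(l,u).\qquad∎$$

For $u\ge1$ we have $c\kappa(l,u)-1\ge c-1>0$, so we may define

$$\psi(l,u)=\frac\partial{\partial l}\ln\big(c\kappa(l,u)-1\big)=\frac1{1-l}+\frac{1-c/u}{c-1+l(1-c/u)}.$$

The function used in rule (5) is

$$a(l)=\frac1{c-1}\exp\Big(-\int_0^l\psi\big(r,L^{-1}(r)\big)\,dr\Big).\tag{10}$$

Note that $\psi(l,u)$ increases with $u$, with $\psi(l,1)=0$ and $\psi(l,c)=1/(1-l)$. Consequently,

$$a(l)\text{ is non-increasing}\quad\text{and}\quad a(l)/(1-l)\text{ is non-decreasing}.\tag{11}$$

**Lemma 19 (Total excess).** The function $W(u)=\sup_{l\in[0,1)}\{1+a(l)(1-c\kappa(l,u))\}$ is nonnegative, is at least 1 on $(0,1)$, and satisfies $\int_0^\infty W=c$.

*Proof.* The choice $l=0$ gives $W\ge0$.

Let $u<1$. For $l\ge u$ the expression equals $1+a(l)$, which is largest at $l=u$. For $l<u$, (11) gives

$$1-c\kappa\le1-\kappa=\frac{l(1-u)}{u(1-l)}\le\frac{1-u}{1-l}\le\frac{a(u)}{a(l)}.$$

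Hence $W(u)=1+a(u)$.

Let $u>1$. The logarithmic derivative of $a(l)(c\kappa(l,u)-1)$ in $l$ is $\psi(l,u)-\psi(l,L^{-1}(l))$, which has the sign of $u-L^{-1}(l)$. For $u\le c$ the minimum is thus at $l=L(u)$, and Lemma 18 gives $W(u)=1+a(L(u))L'(u)$. For $u\ge c$ it is at $l=0$, and $W(u)=0$.

Finally, substituting $l=L(u)$ in the last integral below,

$$\int_0^\infty W=c+\int_0^1a(u)\,du+\int_1^ca(L(u))L'(u)\,du=c.\qquad∎$$

*Proof of Theorem 9.*

**Upper bound.** Replacing $g$ by $\sigma g(\cdot/\sigma)$ replaces $\mu_g$ by $\mu_g(\cdot/\sigma)/\sigma$, so the rule is scale-free. It is memoryless by construction.

Fix a round and write $g=g_t$. By (11), $\mu_g(z)\ge a(0)/(g(z)+z|g'(z)|)$ wherever $0<g(z)<\infty$. The denominator is the intercept of the tangent, which is non-increasing in $z$. So $x_t$ is finite.

On $I=(x_{t-1},x_t)$ we have $\int_I\mu_g\le1$, and hence $g>0$. If $g(x_t)>0$, then $\mu_g\le a(0)/g$ is bounded near $x_t$, so $\int_I\mu_g=1$. Whether or not $g(x_t)$ vanishes, monotonicity gives $g(x_t)\le\int_I\mu_gg$, with the convention $0\cdot\infty=0$.

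For $y>0$ with $G_T(y)<\infty$, we obtain

$$x_t-x_{t-1}+g(x_t)-cg(y)\le\int_I\big[1+\mu_g(z)(g(z)-cg(y))\big]dz\le\int_IW(z/y)\,dz.$$

Where $g(z)<\infty$, the last step is (9). Where $g(z)=\infty$, we have $z<y$, and the integrand is $1\le W(z/y)$. Summing over $t$ and applying Lemma 19 gives $C_T(x)-cG_T(y)\le cy$.

**Lower bound: the first round.** Let a memoryless scale-free rule have factor $c'\le c$ on convex functions. We show that $c'\ge c$.

The rule must leave 0 when given $(1-y)_+$, since otherwise repeating this function costs $T$ while $M_T^*\le1$. By scaling, every $x_1>0$ is reached with $g_1(y)=(\sigma-y)_+$ for some $\sigma$, and $g_1(1)=0$ when $x_1$ is small enough. All sequences below start in this way.

**Probes.** For $l\in(0,1)$ and $\varepsilon>0$, the *$l$-probe* at position $x>0$ is

$$g(y)=\varepsilon\,\frac{(x-ly)_+}{1-l}.$$

Being memoryless and scale-free, the rule answers by moving to $x(1+\delta)$, where $\delta$ depends only on $l$ and $\varepsilon$. We have $\delta>0$, since otherwise repeating the probe has unbounded cost while $M_T^*$ stays bounded.

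If $l$-probes are given forever, then $x_T\to\infty$ and

$$x_T\le cG_T(0)=c\Big(\sigma+\frac\varepsilon{1-l}\sum_{t<T}x_t\Big)\le c\Big(\sigma+\frac{\varepsilon x_T}{(1-l)\delta}\Big).$$

Hence $\delta\le c\varepsilon/(1-l)$. Put $A(l)=\varepsilon/\delta$. For fixed $l$, a step of length $\Delta=x\delta$ satisfies

$$g(x+\Delta)=A(l)\,\Delta\,(1-O(\varepsilon)),\qquad g(1)=A(l)\,\Delta\,\kappa(l,x).\tag{12}$$

Now start below $l/2$ and give $l$-probes until the position is at least $l$. All functions used vanish at 1, so $M_T^*\le1$. By (12), $A(l)(1-O(\varepsilon))\,l/2\le c$. Thus $A(l)\le3c/l$ for all small $\varepsilon$.

**The hard sequence.** Fix $1<u_1<U<c$ and a partition $u_1<\dots<u_n=U$. Let $l_j=L(u_j)$, and define on $(0,U)$

$$\tau(x)=\begin{cases}l_n&\text{on }(0,l_n),\\ l_j&\text{on }[l_{j+1},l_j)\cup[u_j,u_{j+1}),\quad j<n,\\ l_1&\text{on }[l_1,u_1).\end{cases}$$

Start from $x_1=\varepsilon$. At position $x$, give the $\tau(x)$-probe, and stop once $x_T\ge U$.

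For small $\varepsilon$, all steps have length $O(\varepsilon)$ and every $A(l_j)$ is at most $\bar A=3c/L(U)$. Each $\kappa(l_j,\cdot)$ is Lipschitz, so (12) expresses the costs as Riemann sums. From $C_T\le c'(1+G_T(1))$ and $c'\le c$ we get, as $\varepsilon\to0$,

$$c'\ \ge\ C_T-cG_T(1)\ \ge\ U+\int_0^UA(\tau(x))\big(1-c\kappa(\tau(x),x)\big)\,dx-o(1).$$

We bound the integral piece by piece.

- On $(0,l_n)$ the integrand is nonnegative.
- On $[l_1,u_1)$ we have $1-c\kappa(l_1,x)\ge1-c\kappa(l_1,u_1)=L'(u_1)$. This piece contributes at least $-\bar A\,(u_1-l_1)\max|L'|$.
- For $j<n$, the intervals $[l_{j+1},l_j)$ and $[u_j,u_{j+1})$ together contribute $A(l_j)$ times
$$l_j-l_{j+1}+\int_{u_j}^{u_{j+1}}\big(1-c\kappa(l_j,x)\big)dx=c\int_{u_j}^{u_{j+1}}\big(\kappa(L(x),x)-\kappa(l_j,x)\big)dx,$$
by Lemma 18. Since $\kappa$ is uniformly continuous on $[0,l_1]\times[1,c]$ and $A(l_j)\le\bar A$, the total of these contributions tends to 0 with the mesh of the partition.

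Let $\varepsilon\to0$, then let the mesh tend to 0, and then let $u_1\to1$, so that $l_1\to1$. This gives $c'\ge U$. Since $U<c$ was arbitrary, $c'\ge c$. ∎
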